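\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Differential Privacy on Partitioned Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear queries add up over disjoint datasets, so private data structures that are built separately can be merged. We ask how accurate the merged answers can be when $n$ items are divided among $k$ curators who do not interact. For every finite class of linear queries, we determine the optimal worst-case error up to polylogarithmic factors, assuming that $\eps\le 1$, that $k\le\eps n$, and that $\delta$ and the failure probability are at most $1/(10n^2)$. The answer is a factorization norm with three terms. It is attained under pure differential privacy, though not efficiently, by adding up the curators' answers. It follows that partitioning costs every query class a factor $\tilde\Omega(\sqrt k)$ over a single curator. We obtain nearly tight bounds for halfspace counting, and we exhibit a class whose error is polynomially larger than the central and local models would suggest. The upper bound extends to $k$ fully-dynamic streams of bounded length.
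\end{abstract}

\noindent\textbf{Keywords:} Differential privacy $\cdot$ Mergeable summary $\cdot$ Linear query

\section{Introduction}

\subsection{Differential Privacy for One Dataset}

Fix a finite domain $\X$. We identify a multiset of items with its vector of multiplicities $D\in\mathbb N^\X$, and call $D$ and $D'$ \emph{neighbors} if $\|D-D'\|_1=1$.

\begin{definition}[Differential Privacy~\cite{DR14}]
A mechanism $\M$ is $(\eps,\delta)$-DP if $\Pr[\M(D)\in Y]\le e^\eps\Pr[\M(D')\in Y]+\delta$ for all neighbors $D,D'$ and all events $Y$. When $\delta=0$, it is called $\eps$-DP, or pure-DP.
\end{definition}

We assume $0<\eps\le1$ throughout. A \emph{linear query} $f:\X\to[0,1]$ has the answer $f(D)=\sum_x f(x)D(x)$. A finite class $\Q$ of queries forms a matrix $Q\in[0,1]^{\Q\times\X}$, and the task is to release a data structure $\M(D)$ that provides an estimate $\M_f(D)$ for every $f\in\Q$. Two general methods are available.

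\medskip\noindent\textbf{Factorization.}
Let $\gamma_2(Q)$ be the minimum of $\max_f\|u_f\|_2\cdot\max_x\|v_x\|_2$ over all vectors with $Q_{fx}=\langle u_f,v_x\rangle$. Adding Gaussian noise to $\sum_xD(x)v_x$ gives unbiased answers with error $\tilde O(\gamma_2(Q)/\eps)$~\cite{LMHMR15,NTZ13,ENU20}. This can exceed the size of the dataset.

\medskip\noindent\textbf{Multiplicative weights.}
For $\delta>0$, the PMW mechanism~\cite{HR10,HLM12} has error $\tilde O(\sqrt{|D|/\eps})$ for every class. It benefits from a small dataset, but its answers are biased.

\subsection{Differential Privacy for Disjoint Unions}

Now let the data come in parts $D_1,\dots,D_k$, each of which is privatized separately. Qiu and Yi~\cite{QY22} write $\alpha^{(k)}$ for the error of $\sum_j\M_f(D_j)$, and express their results on dynamic data in terms of this function. They note that it grows like $\sqrt k$ for unbiased mechanisms, while for PMW nothing better than adding up the $k$ error bounds is known. In their constructions $k$ is polylogarithmic, so little is at stake. The difference becomes polynomial when the parts are held by many organizations, or are daily batches whose raw data is discarded after release. This leads to our question: what is the best possible $\alpha^{(k)}$ for a given class $\Q$?

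For the lower bound we allow more than summation.

\begin{definition}[Merging Scheme]\label{def:scheme}
A merging scheme consists of $(\eps,\delta)$-DP mechanisms $\M_1,\dots,\M_k$ with independent randomness, and an arbitrary function that maps $(\M_1(D_1),\dots,\M_k(D_k))$ to answers $(a_f)_{f\in\Q}$. It has error $\alpha$ if
\[
\Pr\Big[\max_{f\in\Q}\Big|a_f-\sum_{j=1}^kf(D_j)\Big|>\alpha\Big]\le\beta
\qquad\text{whenever }\sum_{j=1}^k|D_j|\le n .
\]
The infimum of $\alpha$ over all schemes is denoted $\OPT(k,n)$.
\end{definition}

For a matrix $R$ and a probability distribution $\mu$ on $\X$, let $\|R\|_\infty=\max_{f,x}|R_{fx}|$ and $\|R\|_\mu=\max_f(\sum_x\mu(x)R_{fx}^2)^{1/2}$. Define
\begin{equation}\label{eq:gamma}
\Gamma(k,n)=\max_\mu\ \min_{A\in\mathbb R^{\Q\times\X}}
\left\{\frac{\sqrt k}{\eps}\,\gamma_2(A)+\frac k\eps\,\|Q-A\|_\infty+\sqrt{\frac{kn}{\eps}}\,\|Q-A\|_\mu\right\}.
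\end{equation}
Our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) is that for every $\Q$, every $k\le\eps n$, and all $0\le\delta\le1/(10n^2)$ and $0<\beta\le1/(10n^2)$,
\begin{equation}\label{eq:main}
\Omega\big(\Gamma(k,n)\big)\ \le\ \OPT(k,n)\ \le\ O\big(L^{5/2}\,\Gamma(k,n)\big),
\qquad L=\ln\frac{10kn|\Q||\X|}{\beta}.
\end{equation}
The constants are absolute. In the rest of the paper, $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $L$, and also of $\log(1/\delta)$ for mechanisms that need $\delta>0$.

The upper bound uses pure-DP and plain summation. So in this range, neither a positive $\delta$ nor any joint decoding of the $k$ releases gains more than a polylogarithmic factor. Each curator privately selects a matrix $A$ that has small $\gamma_2$ norm and nearly agrees with $Q$ on its own part. It then releases $AD_j$ with unbiased noise. The first term of~\eqref{eq:gamma} accounts for the noise, and the other two for the bias. The pure-DP mechanism is not efficient. For $\delta>0$ we give a version that, given the value of $\Gamma$, only needs to solve semidefinite programs of polynomial size.

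\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\hline
 & General error bound & Halfspaces in $\mathbb R^d$ & Optimal for every $\Q$ when\\
\hline
Union bound~\cite{QY22} & $k\cdot\OPT(1,n/k)$ & $k^{\frac12+\frac1{2d}}\,n^{\frac12-\frac1{2d}}$ & $k=1$\\
Factorization~\cite{NTZ13} & $\sqrt k\,\gamma_2(Q)$ & $\sqrt k\,|\X|^{\frac12-\frac1{2d}}$ & $n$ is very large\\
Approx.\ factorization~\cite{ENU20} & $\min_A\{\sqrt k\,\gamma_2(A)+n\|Q-A\|_\infty\}$ & $n$ & $k=n$\\
New & $\Gamma(k,n)$ & $\sqrt k\,n^{\frac12-\frac1{2d}}+k$ & $1\le k\le n$\\
\hline
\end{tabular}
\caption{Error on the union of $k$ parts for $\eps=1$, omitting polylogarithmic factors. The first row assumes parts of equal size. Optimality refers to $\delta,\beta\le1/(10n^2)$.}\label{tab:compare}
\end{table}

Table~\ref{tab:compare} compares~\eqref{eq:main} with the earlier bounds. The closest prior result is due to Edmonds, Nikolov and Ullman~\cite{ENU20}. They characterize the non-interactive local model, where every curator has one item, and the central model on very large datasets. In both cases one matrix $A$, fixed in advance, is nearly optimal. For halfspaces and $k\ll n$, the table shows that the guarantee of a fixed matrix is polynomially worse than ours.

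\subsection{The Price of Partitioning}

Formula~\eqref{eq:gamma} has several consequences, which we state for $\eps=1$ under the assumptions of~\eqref{eq:main}.

\medskip\noindent\textbf{A square-root law.}
Every class satisfies $\OPT(k,n)=\tilde\Omega(\sqrt k\cdot\OPT(1,n))$ (Corollary~\ref{cor:sqrt}). Adding the variances of $k$ curators would only suggest $\sqrt k\cdot\OPT(1,n/k)$. In fact, each curator pays as if it held all $n$ items. For the hardest classes the error is $\tilde\Theta(\sqrt{kn})$, which is what the union bound gives for PMW on equal parts.

\medskip\noindent\textbf{Range counting.}
For structured classes the union bound can be beaten by a polynomial factor. For halfspaces in a fixed dimension $d\ge2$, the optimal error is $\tilde\Theta(\sqrt k\,n^{1/2-1/(2d)}+k)$ in the worst case over domains of polynomial size (Theorem~\ref{thm:range}).

\medskip\noindent\textbf{A third source of error.}
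The two terms for halfspaces come from the central model and the local model, respectively. One might expect that $\OPT(k,n)=\tilde O(\sqrt k\cdot\OPT(1,n)+k)$ always holds. It does not: there are classes for which this expression is $\tilde O(k)$, yet $\OPT(k,n)=\tilde\Omega(k^{5/4})$ (Theorem~\ref{thm:third}).

\medskip\noindent\textbf{Dynamic data.}
Suppose that each of $k$ sites observes $T$ steps of insertions and deletions of identified records. Combining our mechanism with the decomposition of~\cite{QY22} gives error $\Gamma(k,n_t)$ at time $t$, up to powers of $L$ and $\log T$, where $n_t$ is the number of records then present (Theorem~\ref{thm:dynamic}).

\section{Existing Work for Linear Queries}

\subsection{Basic Facts}

We use two standard properties of DP~\cite{DR14}. Privacy parameters add up under adaptive composition. On datasets at distance $m$, an $(\eps,\delta)$-DP mechanism satisfies the DP inequality with parameters $(m\eps,\,me^{m\eps}\delta)$.

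The function $\gamma_2$ is a norm, and it does not increase on passing to a submatrix; see~\cite{MNT20}. It is at most the largest Euclidean length of a row, and at most that of a column. A matrix $R$ with constant rows has $\gamma_2(R)=\|R\|_\infty$. An $N\times N$ matrix $A$ has trace norm at most $N\gamma_2(A)$, so
\begin{equation}\label{eq:trace}
\Big|\sum_{f,x}A_{fx}U_{fx}\Big|\le N\gamma_2(A)\|U\|_{\mathrm{op}}\quad\text{for every }U .
\end{equation}

By~\eqref{eq:gamma}, $\Gamma$ is nondecreasing in $k$, $n$ and $1/\eps$, and multiplying one of these by $c\ge1$ multiplies $\Gamma$ by at most $c$. Since $\|R\|_\mu\le\|R\|_\infty$, we also have $\Gamma(k,n+k/\eps)\le2\Gamma(k,n)$.

\subsection{One Curator}

Nikolov, Talwar and Zhang~\cite{NTZ13} and Nikolov~\cite{N15} gave mechanisms whose mean squared error is nearly optimal for every class and every data size. B{\l}asiok et al.~\cite{BBNS19} gave instance-optimal sample complexities for constant relative error.

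Our algorithm borrows from several sources. Selecting queries with the exponential mechanism and updating weights multiplicatively is the method of Hardt, Ligett and McSherry~\cite{HLM12}. Charging an item only for the selected queries that involve it follows Kaplan, Mansour and Stemmer~\cite{KMS21}. Nikolov and Tang~\cite{NT26} combine related accounting with factorization to answer adaptive queries. To obtain pure-DP we take a Lipschitz envelope of the output probabilities, as in Borgs et al.~\cite{BCSZ18}, and bound its mass by Maurey's sampling argument. To our knowledge, this combination was first applied to PMW by Fitzsimons~\cite{F26}.

\subsection{Many Curators}

For a single count, error $\Omega(\sqrt k)$ is necessary~\cite{CSS12}. Curators that hold many items each have been studied for particular statistical tasks, such as convex optimization~\cite{LR23} and nonparametric regression~\cite{CCV24}. The cost of unbiasedness in private mean estimation is studied in~\cite{KMRSSU23,NT24}.

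Our lower bound begins by showing that summation is the best way to merge. Results of this kind are classical for linear functionals of a distribution~\cite{JN09}. Polyanskiy and Wu~\cite{PW19} also treat fixed inputs, with an additive loss of the order of the sampling error. That loss could be $\sqrt n$ here, so we prove a version without it.

\section{New Algorithm for Disjoint Unions}

Fix $k,n\ge1$, and assume $Q\ne0$. Put
\[
\Gamma=\Gamma(k,n),\qquad \sigma=\frac{\eps\Gamma}{\sqrt k},\qquad b=\frac{\eps\Gamma}{k},\qquad s=\max\{1,\lfloor\eps n/k\rfloor\}.
\]
By~\eqref{eq:gamma} and $\|\cdot\|_\mu\le\|\cdot\|_\infty$, every distribution $\mu$ admits a matrix $A$ with
\begin{equation}\label{eq:decomp}
\gamma_2(A)\le\sigma,\qquad\|Q-A\|_\infty\le b,\qquad\|Q-A\|_\mu\le b/\sqrt s .
\end{equation}
We also use the parameters
\[
H=\ln|\X|+2,\qquad K=70|\X|^2,\qquad \eta=\frac{\eps}{4\ln(2K)},\qquad\tau=\ln\frac{8Kks|\Q|}{\beta}.
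\]
Note that $H$, $\tau$ and $\eps/\eta$ are all $O(L)$. For $r,u\in\mathbb R^\X$ we write $r(u)=\sum_xr(x)u(x)$.

\subsection{Selecting a Matrix}

We first adapt~\eqref{eq:decomp} to two distributions, and center the residual.

\begin{lemma}\label{lem:center}
For any distributions $\mu,\nu$ on $\X$, there is a matrix $A(\mu,\nu)$ of $\gamma_2$ norm at most $2\sigma$ such that every row $r$ of $(Q-A(\mu,\nu))/(4b)$ satisfies
\[
\max_x|r(x)|\le\tfrac12,\qquad \E_\mu r=0,\qquad \E_\mu r^2\le\tfrac1s,\qquad\E_\nu r^2\le\tfrac1s .
\]
\end{lemma}

\begin{proof}
Apply~\eqref{eq:decomp} to $(\mu+\nu)/2$. Each row of $Q-A$ has norm at most $b\sqrt{2/s}$ in both $L^2(\mu)$ and $L^2(\nu)$. Its $\mu$-mean is therefore at most $\min\{b,b\sqrt{2/s}\}$ in absolute value. Move this mean into the corresponding row of $A$. This raises $\gamma_2(A)$ by at most $b\le\sigma$, and at most doubles the bounds on the residual.
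\end{proof}

We fix one choice of $A(\mu,\nu)$ for each pair. Algorithm~\ref{alg:select} repeatedly looks for a query on which the current matrix is inaccurate. The distribution $\mu_t$ moves toward the data, as in PMW. The distribution $\nu_t$ moves toward the items that have influenced the selections most, which forces later residuals to be small on those items.

\begin{algorithm}[ht]
\caption{Matrix Selection}\label{alg:select}
\KwIn{Dataset $D$}
\KwOut{A transcript $y\in\{1,\dots,2|\Q|\}^s$, which determines a matrix $A_y$}
$\mu_1,\nu_1\gets$ the uniform distribution on $\X$\;
\ForEach{$t\gets1,\dots,s$}{
$A_t\gets A(\mu_t,\nu_t)$\;
$\mathcal R_t\gets$ the list of the rows of $(Q-A_t)/(4b)$ and their negatives\;
Draw $r_t$ from $\mathcal R_t$ with weights $e^{\eta r(D)}$, and let $y_t$ be its index\;
$\mu_{t+1}(x)\propto\mu_t(x)e^{r_t(x)}$ and $\nu_{t+1}(x)\propto\nu_t(x)e^{r_t(x)^2}$\;
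}
\textbf{Output} $y=(y_1,\dots,y_s)$ and $A_y=\frac1s\sum_tA_t$\;
\end{algorithm}

The list $\mathcal R_t$ is a function of $y_1,\dots,y_{t-1}$ alone, and $\gamma_2(A_y)\le2\sigma$. Call a transcript $y$ \emph{good for $D$} if $r_t(D)\ge\max_{r\in\mathcal R_t}r(D)-\tau/\eta$ for every $t$, and \emph{bad} otherwise.

\begin{lemma}\label{lem:load}
For every transcript $y$ and every $x\in\X$, we have $\sum_tr_t(x)\le H$ and $\sum_tr_t(x)^2\le H$. If $y$ is good for $D$, then
\[
\|(Q-A_y)D\|_\infty\le4b\left(\frac{H|D|}{s}+\frac\tau\eta\right).
\]
\end{lemma}

\begin{proof}
We have $e^a\le1+a+a^2$ for $|a|\le1$. By Lemma~\ref{lem:center}, the normalizing constants $\E_{\mu_t}e^{r_t}$ and $\E_{\nu_t}e^{r_t^2}$ are then at most $1+2/s$. Hence
\[
1\ge\mu_{s+1}(x)\ge\frac{\exp(\sum_tr_t(x))}{e^2|\X|},\qquad
1\ge\nu_{s+1}(x)\ge\frac{\exp(\sum_tr_t(x)^2)}{e^2|\X|},
\]
which proves the first claim. For a good transcript,
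\[
\|(Q-A_y)D\|_\infty\le\frac{4b}s\sum_t\max_{r\in\mathcal R_t}r(D)\le\frac{4b}s\sum_t\Big(r_t(D)+\frac\tau\eta\Big),
\]
and $\sum_tr_t(D)\le H|D|$ because $D$ is nonnegative.
\end{proof}

\subsection{Making the Selection Pure}

Let $P_D(y)$ be the probability that Algorithm~\ref{alg:select} outputs $y$ on $D$. Our mechanism draws $y$ with probability proportional to
\begin{equation}\label{eq:envelope}
\widehat P_D(y)=\sup_{D'\in\mathbb N^\X}e^{-\frac\eps4\|D-D'\|_1}P_{D'}(y).
\end{equation}

\begin{lemma}\label{lem:pure}
This selection is $\frac\eps2$-DP, and its output is good for $D$ with probability at least $1-\frac\beta{2k}$.
\end{lemma}

\begin{proof}
\textbf{Privacy.}
Between neighbors, each value $\widehat P_D(y)$ changes by a factor of at most $e^{\eps/4}$, and so does their sum.

\medskip\noindent\textbf{Accuracy.}
As $\widehat P_D\ge P_D$, the normalizing constant is at least $1$. It suffices to bound the sum of $\widehat P_D(y)$ over the bad transcripts.

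Let $\mathcal E\subset\mathbb R^\X$ consist of the zero vector and the signed standard basis vectors, so $|\mathcal E|\le3|\X|$. For $z=(z_1,\dots,z_N)\in\mathcal E^N$, let $P^z$ be the output distribution of Algorithm~\ref{alg:select} with its weights replaced by
\[
w^z(r)=e^{\eta r(D)}\prod_{i=1}^N\big(1+r(z_i)\big).
\]
The product lies between $2^{-N}$ and $(3/2)^N$. A union bound over the steps and the rows gives
\begin{equation}\label{eq:bad}
P^z(y\text{ is bad for }D)\le2s|\Q|\,3^Ne^{-\tau}.
\end{equation}

We claim that if $\eta\|D'-D\|_1\le N$, then for every $y$,
\begin{equation}\label{eq:cover}
P_{D'}(y)\le e^{NH}\max_{z\in\mathcal E^N}P^z(y).
\end{equation}
The vector $\eta(D'-D)/N$ lies in the convex hull of $\mathcal E$. Draw $z_1,\dots,z_N\in\mathcal E$ independently with this mean. Using $1+a\le e^a$, and $\ln(1+a)\ge a-a^2$ for $|a|\le\frac12$, we get
\[
\E\,w^z(r)\le e^{\eta r(D')},\qquad \E\ln w^z(r)\ge\eta r(D')-\E\sum_ir(z_i)^2 .
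\]
Jensen's inequality now yields
\[
\E\ln P^z(y)=\sum_t\Big(\E\ln w^z(r_t)-\E\ln\sum_{r\in\mathcal R_t}w^z(r)\Big)
\ge\ln P_{D'}(y)-\E\sum_i\sum_tr_t(z_i)^2 .
\]
The double sum is at most $NH$ by Lemma~\ref{lem:load}, which proves~\eqref{eq:cover}.

For each $D'$ take $N=\lfloor\eta\|D'-D\|_1\rfloor+1$. The exponential factor in~\eqref{eq:envelope} is then at most $(2K)^{1-N}$. We bound the maxima over $N$ and $z$ by sums, and use~\eqref{eq:bad} and $9|\X|e^H\le K$:
\[
\sum_{y\text{ bad}}\widehat P_D(y)\le2s|\Q|e^{-\tau}\sum_{N\ge1}(2K)^{1-N}\big(9|\X|e^H\big)^N\le4Ks|\Q|e^{-\tau}=\frac\beta{2k}.\qedhere
\]
\end{proof}

\subsection{Unbiased Noise}

The same device turns Gaussian noise into symmetric noise that gives pure-DP.

\begin{lemma}\label{lem:noise}
Let $V$ be a matrix whose columns are indexed by $\X$ and have length at most $1$. There is a random vector $Z$, with the same distribution as $-Z$, such that $D\mapsto VD+Z/\eta$ is $\frac\eps4$-DP and $\E e^{\langle a,Z\rangle}\le4K$ for every unit vector $a$.
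\end{lemma}

\begin{proof}
Give $Z$ a density proportional to
\[
\varphi(w)=\sup_{u\in\mathbb R^\X}\exp\Big(-\tfrac12\|w-\eta Vu\|_2^2-\tfrac\eps4\|u\|_1\Big).
\]
This function is even. Shifting $w$ by $\eta$ times a column of $V$ changes it by a factor of at most $e^{\eps/4}$, which proves privacy.

Given $u$, let $N=\lfloor\eta\|u\|_1\rfloor+1$, and draw $z_1,\dots,z_N\in\mathcal E$ independently with mean $\eta u/N$. The vector $c_z=\sum_iVz_i$ has length at most $N$, and $\E\|w-c_z\|_2^2\le\|w-\eta Vu\|_2^2+N$. Therefore
\[
e^{-\|w\|_2^2/2}\le\varphi(w)\le\sum_{N\ge1}(2K)^{1-N}e^{N/2}\sum_{z\in\mathcal E^N}e^{-\|w-c_z\|_2^2/2}.
\]
In particular, $\varphi$ is integrable. Under a standard Gaussian centered at $c_z$, the mean of $e^{\langle a,w\rangle}$ is at most $e^{N+1/2}$. Thus
$\E e^{\langle a,Z\rangle}\le\sqrt e\sum_{N\ge1}(2K)^{1-N}(3e^{3/2}|\X|)^N\le4K$.
\end{proof}

\subsection{The Complete Mechanism}

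On input $D$, the mechanism $\M$ draws $y$ according to~\eqref{eq:envelope}. It takes a fixed factorization $A_y=UV$, in which the rows $u_f$ of $U$ have length at most $2\sigma$ and the columns of $V$ have length at most $1$. It releases $y$ and $VD+Z/\eta$. The answer to $f$ is
\[
\M_f(D)=\langle u_f,VD+Z/\eta\rangle=(A_yD)_f+\langle u_f,Z\rangle/\eta .
\]

\begin{theorem}\label{thm:upper}
For every $\Q$, all $k,n\ge1$ and $\beta\in(0,1)$, the mechanism $\M$ is $\eps$-DP. If it is run independently on at most $k$ datasets $D_j$ of total size at most $n$, then for any fixed signs $c_j\in\{-1,1\}$, with probability at least $1-\beta$,
\[
\max_{f\in\Q}\Big|\sum_jc_j\big(\M_f(D_j)-f(D_j)\big)\Big|=O\big(L^{5/2}\,\Gamma(k,n)\big).
\]
\end{theorem}

\begin{proof}
\textbf{Privacy.} Compose Lemmas~\ref{lem:pure} and~\ref{lem:noise}.

\medskip\noindent\textbf{Accuracy.}
With probability $1-\beta/2$, all the transcripts are good. By Lemma~\ref{lem:load} and $n/s\le2k/\eps$, replacing $Q$ by the selected matrices then costs at most $4b(Hn/s+k\tau/\eta)=O(L^2\Gamma)$ in total.

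By Lemma~\ref{lem:noise}, with probability $1-\beta/4$, all of the at most $k|\Q|$ noise terms have magnitude $O(\sigma L/\eta)$. For a fixed $f$, these terms are independent and symmetric, so Hoeffding's inequality applies conditionally on their magnitudes. Except with a further probability $\beta/4$, their sum is $O(\sqrt{kL}\cdot\sigma L/\eta)=O(L^{5/2}\Gamma)$ for all $f$.
\end{proof}

A curator need not know how its release will later be merged.

\begin{corollary}\label{cor:universal}
For every $N\ge2$, there is one $\eps$-DP mechanism that satisfies Theorem~\ref{thm:upper} for all $k,n\le N$, with the error multiplied by $\log^{O(1)}N$.
\end{corollary}

\begin{proof}
Divide the budget among $O(\log^2N)$ copies of $\M$, one for each pair of powers of two up to $2N$. When merging, round $k$ and $n$ up to powers of two and use the corresponding copy.
\end{proof}

When $\delta>0$, the envelope~\eqref{eq:envelope} is unnecessary.

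\begin{lemma}\label{lem:efficient}
Let $0<\delta<1$ and $L'=L+\ln(2/\delta)$. With $\eta=\eps/(16L')$, Algorithm~\ref{alg:select} is $(\frac\eps2,\frac\delta2)$-DP.
\end{lemma}

\begin{proof}
Let $D$ and $D'$ differ in the item $x$. Put $a(r)=\eta r(D-D')$ and $\lambda=1/(4\eta)\ge1$. Given the past, the privacy loss of step $t$ is $\ell_t=a(r_t)+\ln\E e^{-a}$, where the expectation is over the draw on $D$. We use $e^{w-3w^2}\le1+w-w^2$ for $|w|\le\frac14$ to get
\[
\E\,e^{\lambda\ell_t-3\lambda^2a(r_t)^2}\le\exp\big(\lambda\E a-\lambda^2\E a^2\big)\cdot\exp\big(-\lambda\E a+\lambda\E a^2\big)\le1 .
\]
Lemma~\ref{lem:load} gives $\sum_ta(r_t)^2\le\eta^2H$, so $\E\exp(\lambda\sum_t\ell_t)\le e^{3H/16}$. Hence $\Pr[\sum_t\ell_t>\eps/2]\le e^{3H/16-2L'}\le\delta/2$.
\end{proof}

The transcript is bad with probability at most $2s|\Q|e^{-\tau}$. If we release $VD$ with the Gaussian mechanism, the proof of Theorem~\ref{thm:upper} gives an $(\eps,\delta)$-DP mechanism with error $O(L'^2\Gamma)$. Given the number $\Gamma$, finding each $A_t$ and factoring $A_y$ are semidefinite programs of size polynomial in $|\Q|$ and $|\X|$. We do not claim that $\Gamma$ itself is easy to compute.

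\section{Lower Bound}

We first convert an arbitrary merging scheme into a single mechanism with very small bias. We then obtain the matrix $A$ from the way its expected answers respond to a change of one item.

\subsection{Summation Is Optimal}

The following lemma does not use privacy.

\begin{lemma}\label{lem:linear}
Let $\mathcal D$ be a finite set, $F:\mathcal D\to[0,B]$, and $\rho>0$. Let $\M_1,\dots,\M_k$ be independent mechanisms. Suppose that some function of $(\M_j(D_j))_j$ estimates $\sum_jF(D_j)$ with mean squared error at most $\rho^2$ for all $D_1,\dots,D_k\in\mathcal D$. Let $\N(D)=(J,\M_J(D))$, where $J$ is uniform in $\{1,\dots,k\}$. Then there is a function $g$ with $|g|\le B+\rho$ such that for every $D\in\mathcal D$,
\[
\big|\E\,g(\N(D))-F(D)\big|\le\frac{11\rho}k,\qquad\E\big(g(\N(D))-F(D)\big)^2\le\frac{11\rho^2}k .
\]
\end{lemma}

\begin{proof}
Write $\xi=g(\N(D))-F(D)$. We want the $3|\mathcal D|$ quantities $k\E\xi$, $-k\E\xi$ and $\frac k\rho\E\xi^2$ to be at most $11\rho$. Each of them is convex in $g$. By the minimax theorem for finitely many convex functions, it suffices to make any given convex combination of them at most $10\rho$. Such a combination is bounded above by
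\begin{equation}\label{eq:combo}
k\,\E[h(D)\xi]+\frac k\rho\,\E\xi^2,\qquad D\sim\pi,
\end{equation}
where $\pi(D)$ is the total weight on the three quantities for $D$, and $h:\mathcal D\to[-1,1]$.

Draw $D_1,\dots,D_k$ independently from $\pi$, and let $Y_j=\M_j(D_j)$ and $\bar h=h-\E_\pi h$. Define
\[
m_j=\E[F(D_j)\mid Y_j],\qquad z_j=\E[\bar h(D_j)\mid Y_j],\qquad\xi_j=m_j-F(D_j),
\]
\[
S=\sum_j\E[\bar h(D_j)\xi_j],\qquad\zeta=\Big(\sum_j\E z_j^2\Big)^{1/2}.
\]
The error of the assumed estimator is $W+\sum_j\xi_j$, where $W$ is a function of $Y_1,\dots,Y_k$. These $k+1$ terms are orthogonal, so
\begin{equation}\label{eq:orth}
\E W^2+\sum_j\E\xi_j^2\le\rho^2 .
\end{equation}

Let $t=1/\max\{2,\zeta\}$. Change the distribution of every $D_j$ to $(1+t\bar h)\pi$, keeping the functions $m_j$ and $W$ fixed, and write $\E'$ for the new expectation. Then $\E'\sum_j\xi_j=tS$. The outputs have likelihood ratio $\prod_j(1+tz_j)$, whose factors are independent with mean $1$. By Cauchy--Schwarz,
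\[
|\E'W|\le\rho\prod_j(1+t^2\E z_j^2)^{1/2}\le\sqrt e\,\rho .
\]
The estimator is accurate on every input, so $|\E'W+tS|\le\rho$. It follows that $S\le3\rho\max\{2,\zeta\}$.

Now choose $g(j,Y_j)=m_j-\frac\rho2z_j$, which is bounded by $B+\rho$. With this choice, $\xi$ has mean zero when $D\sim\pi$, so we may replace $h$ by $\bar h$ in~\eqref{eq:combo}. Moreover, $\xi_j$ is orthogonal to $z_j$. By~\eqref{eq:orth}, the value of~\eqref{eq:combo} is
\[
S-\frac\rho2\zeta^2+\frac1\rho\Big(\sum_j\E\xi_j^2+\frac{\rho^2}4\zeta^2\Big)\le\rho\Big(3\max\{2,\zeta\}+1-\frac{\zeta^2}4\Big)\le10\rho .\qedhere
\]
\end{proof}

\subsection{From Bias and Variance to a Matrix}

\begin{theorem}\label{thm:lower}
Let $1\le k\le\eps n$ and $\delta,\beta\le1/(10n^2)$. For every $\Q$, every $(\eps,\delta)$-DP merging scheme has error $\Omega(\Gamma(k,n))$.
\end{theorem}

\begin{proof}
Assume $Q\ne0$, and let $\alpha$ be the error. First, $\|Q\|_\infty\le2\alpha$. Otherwise the scheme would distinguish the empty input from some single item, and privacy would force $1-\beta\le e\beta+\delta$, which is false. After clipping the answers to $[0,n\|Q\|_\infty]$, every query therefore has mean squared error at most $\alpha^2+4\beta n^2\alpha^2\le(2\alpha)^2$.

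Let $s=\lfloor\eps n/k\rfloor$ and $c=\lfloor1/\eps\rfloor$. Introduce an empty symbol $\bot$ with $f(\bot)=0$. For $\omega\in(\X\cup\{\bot\})^s$, let $D_\omega$ contain $c$ copies of each nonempty entry of $\omega$. Then $|D_\omega|\le sc\le n/k$. Apply Lemma~\ref{lem:linear} to these datasets with $\rho=2\alpha$, once for each query $f$. The mechanism $\N$ does not depend on $f$, and it is $(\eps,\delta)$-DP. We obtain functions $g_f$ such that $\xi_f(\omega,o)=g_f(o)-f(D_\omega)$ and $B_f(\omega)=\E\,\xi_f(\omega,\N(D_\omega))$ satisfy, for all $\omega$,
\begin{equation}\label{eq:bv}
|B_f(\omega)|=O(\alpha/k),\qquad\E\,\xi_f(\omega,\N(D_\omega))^2=O(\alpha^2/k),\qquad\sup|\xi_f|=O(n\alpha/k).
\end{equation}

Fix a distribution $\mu$ on $\X$, and draw $\omega\sim\mu^s$. For $x\in\X\cup\{\bot\}$, let $\omega^x$ be $\omega$ with a uniformly random entry replaced by $x$. Set
\[
G_f(x)=\E\,g_f(\N(D_{\omega^x})),\qquad b_f(x)=\E B_f(\omega^x)-\E B_f(\omega).
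\]
Since $f(D_{\omega^x})-f(D_{\omega^\bot})=cf(x)$, we have
\begin{equation}\label{eq:split}
c\,f(x)=\big(G_f(x)-G_f(\bot)\big)+b_f(\bot)-b_f(x).
\end{equation}
We treat the three terms in turn.

\medskip\noindent\textbf{The first term.}
Let $\mathbb P$ be the law of $(\omega,\N(D_\omega))$, and $\mathbb P_x$ the law of $(\omega,\N(D_{\omega^x}))$. The two datasets are at distance at most $2c$. So $\mathbb P_x(Y)\le e^2\mathbb P(Y)+\delta'$ for every event $Y$, where $\delta'=2ce^2\delta$. The measure $\min\{\mathbb P_x,e^2\mathbb P\}$ thus omits at most $\delta'$ of the mass of $\mathbb P_x$, and it has a density $\psi_x\in[0,e^2]$ with respect to $\mathbb P$. All these laws give $\omega$ the same marginal, so
\[
G_f(x)-G_f(\bot)=\int\xi_f\,d\mathbb P_x-\int\xi_f\,d\mathbb P_\bot=\langle\xi_f,\psi_x-\psi_\bot\rangle_{L^2(\mathbb P)}+e_{fx},
\]
where $|e_{fx}|\le2\delta'\sup|\xi_f|$. By~\eqref{eq:bv}, the matrix of inner products has $\gamma_2$ norm $O(\alpha/\sqrt k)$. Also $|e_{fx}|=O(c\delta n\alpha/k)=O(\alpha/(k\sqrt s))$, because $c\sqrt s\le n$ and $\delta n^2\le1$.

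\medskip\noindent\textbf{The second term.}
It is constant along each row, so its $\gamma_2$ norm is $O(\alpha/k)$.

\medskip\noindent\textbf{The third term.}
Its entries are $O(\alpha/k)$. The function $b_f$ on the support of $\mu$ is the average over $i$ of $\theta_i(x)=\E[B_f(\omega)\mid\omega_i=x]-\E B_f(\omega)$. The entries of $\omega$ are independent, so the variables $\theta_i(\omega_i)$ are projections of $B_f(\omega)$ onto orthogonal subspaces. By Jensen's and Bessel's inequalities,
\[
\E_\mu b_f^2\le\frac1s\sum_i\E_\mu\theta_i^2\le\frac1s\,\E B_f(\omega)^2=O\Big(\frac{\alpha^2}{k^2s}\Big).
\]

Divide~\eqref{eq:split} by $c\ge1/(2\eps)$, and let $A$ collect the inner products and the second term. Then
\[
\gamma_2(A)=O\Big(\frac{\eps\alpha}{\sqrt k}\Big),\qquad\|Q-A\|_\infty=O\Big(\frac{\eps\alpha}k\Big),\qquad\|Q-A\|_\mu=O\Big(\frac{\eps\alpha}{k\sqrt s}\Big).
\]
As $s\ge\eps n/(2k)$, each term of~\eqref{eq:gamma} is $O(\alpha)$. This holds for every $\mu$, so $\Gamma(k,n)=O(\alpha)$.
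\end{proof}

\section{Between the Central and Local Models}

In this section $\eps=1$ and $k\le n$. Any other constant $\eps$ changes $\Gamma$ by a constant factor.

\subsection{A Square-Root Law}

\begin{corollary}\label{cor:sqrt}
For every $\Q$ and all $\delta,\beta\le1/(10n^2)$, we have $\OPT(k,n)=\Omega(\sqrt k\cdot\OPT(1,n)/L^{5/2})$.
\end{corollary}

\begin{proof}
A termwise comparison in~\eqref{eq:gamma} gives $\Gamma(k,n)\ge\sqrt k\,\Gamma(1,n)$. Apply Theorem~\ref{thm:lower} with $k$ curators and Theorem~\ref{thm:upper} with one.
\end{proof}

A more explicit bound is often convenient. Let $Q_S$ be the submatrix on a set $S$ of at most $n$ items, and let $\mu$ be uniform on $S$. The rows of $(Q-A)_S$ have length at most $\sqrt n\|Q-A\|_\mu$. Hence
\begin{equation}\label{eq:hered}
\Gamma(k,n)\ge\sqrt k\max_{|S|\le n}\gamma_2(Q_S).
\end{equation}
For the $0/1$ version of a Hadamard matrix of order $\Theta(n)$, this is $\Omega(\sqrt{kn})$. Taking $A=0$ shows that $\Gamma(k,n)\le2\sqrt{kn}$ for every class.

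\subsection{Range Counting}

A class of $\{0,1\}$-valued queries has \emph{shatter exponent} $d$ if it has $O(m^d)$ distinct restrictions to any $m$ items. Halfspaces in $\mathbb R^d$ are an example. We treat $d$ and the implied constant as fixed.

\begin{theorem}\label{thm:range}
A class with shatter exponent $d\ge1$ has $\Gamma(k,n)=O(\sqrt k\,n^{\frac12-\frac1{2d}}\log^2(2n)+k)$. For $d\ge2$ and $n\ge2$, there is a set $\X\subset\mathbb R^d$ of $n^{O(1)}$ points on which halfspaces have $\Gamma(k,n)=\Omega(\sqrt k\,n^{\frac12-\frac1{2d}}/\sqrt{\log n}+k)$.
\end{theorem}

\begin{proof}
\textbf{Upper bound.}
We use the chaining decomposition from discrepancy theory~\cite{M99}, which was applied to private range counting in~\cite{MN12}. Given a distribution $\nu$, measure the distance between two queries by the $\nu$-mass on which they differ. Haussler's packing lemma~\cite{H95,M99} states that a family with pairwise distances above $\theta$ has $O(\theta^{-d})$ members.

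Let $I=\lfloor\frac1d\log_2n\rfloor+1$. For $i=0,\dots,I$, take a maximal such family $\mathcal F_i$ with $\theta=2^{-i}$. Form a matrix $V$ whose rows are the single member of $\mathcal F_0$ and, for each $i\ge1$, the difference between each member of $\mathcal F_i$ and a nearest member of $\mathcal F_{i-1}$. The $\nu$-average of the squared column lengths of $V$ is $\sum_iO(2^{id}2^{-i})=O(I2^{I(d-1)})$. Call a column \emph{light} if its squared length is at most twice this average. The light columns have $\nu$-mass at least $\frac12$.

On the light columns, define row $f$ of $A$ to be the member of $\mathcal F_I$ nearest to $f$. It is a sum of $I+1$ rows of $V$, so this block of $A$ has $\gamma_2$ norm $O(I2^{I(d-1)/2})$. Within the block, each row of $A$ differs from that of $Q$ on $\nu$-mass at most $2^{-I}$.

Start with $\nu=\mu$, and repeat on the remaining columns with $\mu$ conditioned on them. After at most $I$ rounds, the remaining mass is at most $2^{-I}$, and we set $A=0$ there. The matrix $A$ has entries in $\{0,1\}$, so $\|Q-A\|_\infty\le1$. Moreover, $\|Q-A\|_\mu^2\le3\cdot2^{-I}$ and $\gamma_2(A)=O(I^22^{I(d-1)/2})$. Substituting in~\eqref{eq:gamma} gives the bound.

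\medskip\noindent\textbf{Lower bound.}
There are $n$ points in $\mathbb R^d$ whose combinatorial discrepancy for halfspaces is $\Omega(n^{1/2-1/(2d)})$~\cite{A90,M99}. A matrix with $m$ rows has discrepancy at most $O(\sqrt{\log m})$ times its $\gamma_2$ norm~\cite{MNT20}. So~\eqref{eq:hered} gives the first term.

Hatami, Hosseini and Lovett~\cite{HHL20} construct at most $N$ points and halfplanes whose sign matrix has communication discrepancy $N^{-\Omega(1)}$. Margin complexity is inversely proportional to this discrepancy~\cite{LS09}. Hence every matrix within $\frac14$ of the incidence matrix, entrywise, has $\gamma_2$ norm $N^{\Omega(1)}$. Add these points to $\X$, with $N$ a large enough power of $n$. Then every $A$ has $\|Q-A\|_\infty>\frac14$ or $\gamma_2(A)\ge\sqrt n$. In both cases the expression in~\eqref{eq:gamma} is at least $k/4$.
\end{proof}

\subsection{A Third Source of Error}

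In the last proof, the approximation $A$ had bounded entries at no extra cost. We now construct a class for which every cheap approximation has some large entries. A single curator can tolerate them, but over $k$ curators they add up.

\begin{theorem}\label{thm:third}
For infinitely many $k$, there are a class $\Q$ and a size $n\ge k$, with $n,|\Q|,|\X|\le k^{O(1)}$, such that $\Gamma(1,n)=O(\sqrt k)$ and $\Gamma(k,n)=\Omega(k^{5/4}/\log k)$.
\end{theorem}

\begin{proof}
We make no attempt to keep the exponents small. Let $p$ be a large prime, $k=p^4$ and $n=p^{206}$. The projective plane over $\mathbb F_p$ has $v=p^2+p+1$ points and $v$ lines. A \emph{surface} is a $100$-tuple of homogeneous polynomials of degree $10$ in three variables over $\mathbb F_p$. Two surfaces are \emph{congruent modulo} a form $\phi$ if $\phi$ divides all components of their difference.

The spaces of forms of degrees $10$, $9$ and $8$ have dimensions $66$, $55$ and $45$. So a uniformly random surface lies in a given class modulo $\phi$ with probability $p^{-1100}$ if $\deg\phi=1$, and at most $p^{-2100}$ if $\deg\phi\ge2$. Up to scalars, there are at most $p^{66}$ irreducible forms of degree at most $10$.

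Let $M=p^{1100}$ and $N=vM$. Draw $2N$ independent uniform surfaces. Half of them index the queries, and the other half the items. Let $G(P,P')$ be the number of points of the plane at which $P-P'$ vanishes, and set
\[
Q=\min\{G,100\}/100\quad\text{(entrywise)}.
\]
After fixing coordinates for each point, $G(P,P')$ is the inner product of the indicator vectors of the graphs of $P$ and $P'$. Thus $\gamma_2(G)\le v$.

\medskip\noindent\textbf{One curator.}
Join two sampled surfaces by an edge if they are congruent modulo some irreducible form, and label the edge with one such form. With probability $1-o(1)$, the surfaces are distinct and, by the Chernoff bound, every class modulo every irreducible form contains at most $4v$ of them. Then all degrees are at most $p^{69}$, and $G=O(p)$ by the Schwartz--Zippel lemma. By B\'ezout's theorem, $G\le100$ on nonadjacent pairs. So $E=G-100Q$ is supported on the edges and has entries $O(p)$.

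We claim that, with probability $1-o(1)$, every subgraph on $w\le p^{345}$ vertices has a vertex of degree at most $72v$. In a sequence of surfaces, call one \emph{pinned} if it is congruent to earlier ones modulo two different irreducible forms. If all degrees in the subgraph exceed $72v$, then every vertex has $19$ edges with distinct labels. In a random order it is pinned with probability at least $0.9$, so some order has at least $0.9w$ pinned vertices.

On the other hand, fix a sequence of $w$ distinct sample indices. Two congruences determine a surface modulo a form of degree at least $2$. Given its predecessors, a surface is therefore pinned with probability at most $(p^{345}p^{66})^2p^{-2100}=p^{-1278}$. The claim follows from the union bound
\[
\sum_{w\ge1}(2N)^w\,2^w\,p^{-1278\cdot0.9w}\le\sum_{w\ge1}p^{(1103-1150)w}=o(1).
\]

Now fix $\mu$. Call a query \emph{heavy} if the items adjacent to it have $\mu$-mass above $1/n$. There are at most $np^{69}$ heavy queries, and together with their neighbors they span at most $p^{345}$ vertices. Let $E_1$ be $E$ with all other rows set to zero. Removing vertices of degree at most $72v$ one at a time splits $E_1$ into two matrices. One has at most $72v$ nonzero entries per row, and the other at most $72v$ per column. Hence $\gamma_2(E_1)=O(p\sqrt v)=O(p^2)$.

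The matrix $A=(G-E_1)/100$ then has $\gamma_2(A)=O(p^2)$, $\|Q-A\|_\infty=O(p)$ and $\|Q-A\|_\mu=O(p/\sqrt n)$. This proves $\Gamma(1,n)=O(p^2)$.

\medskip\noindent\textbf{Many curators.}
Consider the characters of the additive group of all surfaces. For a point $a$, let $C_a$ be the $p^{100}$ characters that depend only on the value at $a$. For a line $\ell$, let $C_\ell$ be the $M$ characters that depend only on the class modulo $\ell$. If two distinct lines meet at $a$, their equations generate the ideal of $a$, so $C_\ell\cap C_{\ell'}=C_a$. The intersections $C_a\cap C_{a'}$ for $a\ne a'$, and $C_a\cap C_\ell$ for $a\notin\ell$, contain only the trivial character.

A nontrivial character therefore lies in exactly one $C_a$ and in $p+1$ of the $C_\ell$, or else in no $C_a$ and at most one $C_\ell$. Let $C$ be the set of characters that lie in some $C_\ell$ but in no $C_a$. Let $\Lambda(P,P')$ count the lines modulo which $P$ and $P'$ are congruent. Summing characters over each subgroup gives
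\[
U(P,P'):=\sum_{\chi\in C}\chi(P-P')=M\Lambda(P,P')-W(P,P'),\qquad W=(p+1)p^{100}G-pv .
\]
Write $\langle X\rangle$ for the average of $X$ over the $N^2$ query--item pairs, with products taken entrywise. With probability at least $0.9-o(1)$, the following all hold.
\begin{enumerate}
\item $\langle M\Lambda\rangle\le10v$. This is Markov's inequality, as the expectation is $v$.
\item At least a fraction $vp^{-100}/2$ of the pairs have $G\ge1$. Each pair does so with probability at least $vp^{-100}-v^2p^{-200}$, and the Chernoff bound applies in each row.
\item $\|U\|_{\mathrm{op}}=O(N\log N)$. Indeed, $U=F_1F_2^*$, where $F_1$ and $F_2$ list the vectors $(\chi(P))_{\chi\in C}$ for the queries and the items. These vectors are independent, have the identity as second-moment matrix, and have squared length $|C|\le N$. The matrix Chernoff bound~\cite{T12} gives $\Pr[\|F_i\|_{\mathrm{op}}^2\ge tN]\le N(e/t)^t$ for $t\ge e$.
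\end{enumerate}
Fix a sample with these properties and those of the first part. Where $G\ge1$ we have $W\ge p^{101}$ and $Q\ge1/100$, and elsewhere $Q=0$. So $-\langle QU\rangle\ge pv/200-10v=\Omega(p^3)$.

Let $\mu$ be uniform, and let $A$ be arbitrary. Using~\eqref{eq:trace} and $|W|=O(p^{103})$, we obtain
\[
|\langle QU\rangle|\le O(\log p)\,\gamma_2(A)+10v\,\|Q-A\|_\infty+O(p^{103})\,\|Q-A\|_\mu .
\]
Multiply by $p^2$, and note that $\sqrt k=p^2$, $k=p^4$ and $\sqrt{kn}=p^{105}$. This gives $\Gamma(k,n)=\Omega(p^5/\log p)$.
\end{proof}

\section{Fully-Dynamic Streams at Many Sites}

Finally, let each of $k$ sites observe a stream of $T\ge2$ steps, fixed in advance. At each step, at most one record is inserted or deleted, and a deletion names the record that it removes. Two streams are neighbors if they differ in one record, that is, in its insertion and, if there is one, its deletion. Let $n_t$ be the number of records present at time $t$ over all sites.

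\begin{theorem}\label{thm:dynamic}
Given $k$ and $T$, there is an $\eps$-DP continual-release mechanism with the following property. If every site runs it independently, then at any fixed time $t\le T$, with probability at least $1-\beta$, the sum of the sites' answers has error $\Gamma(k,n_t)\cdot\log^{O(1)}(kT|\Q||\X|/\beta)$ on every query in $\Q$.
\end{theorem}

\begin{proof}
We use a finite-horizon form of the construction of Qiu and Yi~\cite{QY22}: group the records by insertion time, and rebuild a group whenever about half of it has been deleted. Let $h=\lceil\log_2T\rceil+1$. For a dyadic interval $I$ that has ended by time $t$, let $C_I(t)$ be the records inserted during $I$ and still present at $t$. For a dyadic interval $J$ after $I$, let $C_{I,J}$ be those inserted during $I$ and deleted during $J$.

With Laplace noise, a site releases the size of $C_I(\cdot)$ when $I$ ends, and the size of $C_{I,J}$ when $J$ ends. Subtraction gives an estimate of $|C_I(t)|$ from $O(h)$ noisy sizes. Let $\hat c_I(t)$ be this estimate clipped to $[1,T]$.

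The site also applies the mechanism of Corollary~\ref{cor:universal}, with $N=O(kTh^2)$, to each $C_{I,J}$ when $J$ ends. It applies it to $C_I(t)$ when $I$ ends, and again whenever $\hat c_I(t)$ has fallen to half of its value at the previous such release. Each $I$ has at most $h$ releases of the latter kind.

\medskip\noindent\textbf{Privacy.}
The schedule depends only on the noisy sizes, and a record takes part in $O(h^2)$ releases. A budget of $\Theta(\eps/h^2)$ for each release suffices.

\medskip\noindent\textbf{Accuracy.}
Condition on the noisy sizes. With probability $1-\beta/2$, all the size estimates have error at most some $\Delta=\eps^{-1}\log^{O(1)}(kT/\beta)$. Tile $[1,t]$ by at most $h$ dyadic intervals $I$. If $C_I$ was last released at time $t'$, then $|C_I(t')|=O(|C_I(t)|+\Delta)$. We obtain $C_I(t)$ from $C_I(t')$ by subtracting $O(h)$ disjoint subsets $C_{I,J}$.

The current data of all sites is thus a signed sum of $O(kh^2)$ released datasets, of total size $O(n_t+kh\Delta)$ and at most $2kT$. Apply Corollary~\ref{cor:universal} with failure probability $\beta/2$, and then the scaling properties of $\Gamma$ from Section~2.1.
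\end{proof}

A stream can simply insert a static dataset. So for $n\le t$, under the assumptions of Theorem~\ref{thm:lower}, sites that do not interact must incur error $\Omega(\Gamma(k,n))$ on some streams with $n_t\le n$.

\end{document}
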